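# Optimal Time for Asynchronous Message Passing with Uniform Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Faber and Wattenhofer showed that asynchronous message passing (AMP) can turn random message delays into unique identifiers, in time $O(k\cdot 6^k)$ on a star with $k$ leaves. We determine how fast this can be done on every connected graph. We assume independent delays uniform in $[0,1]$, instantaneous updates, anonymous nodes that know their degree, and states and messages of unbounded size. We prove that (i) on the star, started at its center, the optimal time for error-free identifiers is $(1+o(1))\ln k/\sqrt k$, and (ii) one AMP gives every node an identifier and the entire graph, without error, within a constant factor of the expected time that any AMP needs just to wake all nodes. This holds for each connected graph and starting node, and an explicit diffusion equation gives the time up to constants. Optimal time can require exponentially many messages. On stars, we determine the tradeoff between time and messages up to constant factors.

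## 1 Introduction

In a synchronous graph neural network (GNN), information moves one hop per round. Faber and Wattenhofer [1] propose AMP as an alternative, in which one node starts the computation and every later update is triggered by a single message. Their strongest expressiveness result uses random delays to break symmetry. They create identifiers on a star in time $O(k\cdot 6^k)$, repeat this for one neighborhood after another, and then simulate a universal GNN.

We ask what this expressiveness has to cost in time. There is one obvious obstacle: a node can do nothing before a message reaches it. We show that, up to a constant factor, it is the only obstacle.

The time to reach all nodes is itself not obvious. If nodes answer every message, then messages multiply at a rate governed by the largest adjacency eigenvalue $\lambda$, and the fastest of many messages is very fast. One dense region can therefore accelerate the whole graph.

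Our contributions, all in the model of Section 3, are the following.

- We define a number $\tau(G,s)$ for every connected graph $G$ and starting node $s$. Every AMP, even one designed for $(G,s)$, needs expected time at least $\tau/2$ to wake all nodes.
- We construct one AMP that never errs and gives every node an identifier and the whole graph in expected time $O(\tau)$. If $s$ has maximum eigenvector centrality and $D$ is the diameter, this time lies between $\Omega(D/\lambda)$ and $O(D\ln(e\lambda)/\lambda)$.
- On the star, we replace $O(k\cdot 6^k)$ by the sharp value $(1+o(1))\ln k/\sqrt k$. With at most $B\ge 4\ln k/\ln\ln k$ broadcasts per node, the optimal time is $\Theta\big(\ln k/\sqrt k+\min\{1,\sqrt{\ln k/B}\}\big)$. These bounds hold with probability tending to one. For $B!<k$ the task is impossible.
- We give an $n$-node graph of diameter above $n/2$ that AMP learns in expected time $O(\log n)$, and prove that this speed requires $n^{\Omega(n)}$ messages.

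## 2 Related Work

**Expressiveness.** Sufficiently large GNNs are universal if nodes have identifiers [3] or random features [4]. Recurrent GNNs with random features emulate graph algorithms on connected graphs with polynomial overhead [5]. AMP [1], later published as GwAC [2], draws its randomness from delays instead. Flood and Echo Net [6] also starts from one node, but advances in synchronized waves. We know of no earlier improvement of the time bound in [1], and no lower bound for it.

**Anonymous networks.** Naming a node by extending the name of its parent is standard when nodes have ports [7]. Newport and Robinson [8] grow random strings until they are unique, and Aspnes [9] replaces coins by timing noise. Our protocol borrows from all three ideas. Competing with the best algorithm for each individual graph is known as universal optimality [10].

**Branching processes.** Fill and Pemantle [11] bound first-passage times on the hypercube by a branching process. Martinsson [12] uses the first time at which an entry of $e^{tA}$ reaches one, where $A$ is the adjacency matrix, and characterizes when this bound is sharp on Cartesian powers. This is the closest work to our analysis: our quantity $\kappa$ is his critical time, maximized over pairs of nodes. Describing hitting probabilities by a nonlinear equation follows McKean [13]. Precise cover times of branching random walks are known on regular trees [14] and Hamming graphs [15].

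These results on branching concern special graph families, and they only ask when nodes are reached. Can anonymous nodes, on an arbitrary graph, learn everything in the time it takes to reach them?

## 3 The Random Delay Model and its Challenges

Let $G$ be a connected simple graph with $n\ge3$ nodes, diameter $D$, adjacency matrix $A$ and largest eigenvalue $\lambda$. If $\Delta$ is the maximum degree, then $\sqrt2\le\sqrt\Delta\le\lambda<n$. Let $\varphi$ be the positive eigenvector for $\lambda$ with maximum entry $1$. A *hub* is a node $h$ with $\varphi_h=1$.

An AMP is a deterministic update function shared by all nodes. A node initially knows only its degree. On receiving a message, it instantly changes its state and may make one *broadcast*. The broadcast sends one *copy* to each neighbor, and every copy has its own independent delay, uniform in $[0,1]$. Copies can overtake each other. Nodes see neither senders nor clocks. States and messages may have any size.

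At time $0$, the starting node $s$ receives a special initial message. A node is *awake* once it has received a message. It may output once, during an update.

We use the following fact throughout. Given the run up to a stopping time, the remaining delays of the copies in flight are independent, and that of a copy of age $a$ is uniform in $[0,1-a]$. In particular, it is at most $r\le1$ with probability at least $r$. We also use the Paley–Zygmund inequality $\Pr[Y\ge \mathbb EY/2]\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$ for $Y\ge0$.

A fast AMP faces two challenges.

**Every message needs a trigger.** The most a node can do is answer every message. We call this run the *flood*. Its deliveries correspond to the walks from $s$. These walks form a tree with independent uniform edge weights, and a delivery happens at the total weight of its walk. Any AMP can be run on the same tree, where it uses a subtree. So no AMP wakes a node before the flood does.

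A walk of length $j$ has weight at most $t$ with probability at most $t^j/j!$, with equality for $t\le1$. Hence

$$\mathbb E[\text{number of deliveries to } z \text{ by time } t]\le (e^{tA})_{sz}\le e^{\lambda t}.\tag{1}$$

**Neighbors cannot be addressed.** All neighbors of a node receive the same broadcasts. On a star, only the order of arrival can tell the leaves apart. An error-free AMP must also verify that these orders differ.

## 4 Speed of AMP

### 4.1 A clipped diffusion measures the speed

Fix a target node $z$. For bounded measurable functions $y_v\ge 0$ on an interval starting at $0$, define

$$(\Gamma y)_z(t)=1,\qquad (\Gamma y)_v(t)=\min\Big\{1,\ \sum_{w\sim v}\int_0^t y_w(r)\,dr\Big\}\quad(v\ne z).$$

On $[0,t]$, the iterate $\Gamma^m$ has Lipschitz constant at most $(nt)^m/m!$ in the supremum norm. So the iterates converge from every start to a unique fixed point $u^z$. Since $\Gamma$ is monotone,

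$$y\le\Gamma y\ \Rightarrow\ y\le u^z,\qquad\qquad y\ge\Gamma y\ \Rightarrow\ y\ge u^z.\tag{2}$$

In words, $u^z$ starts as the indicator of $z$ and follows $u'=Au$, except that a coordinate freezes when it reaches $1$. Define

$$\delta(v,z)=\min\{t: u^z_v(t)=1\},\qquad \tau=\tau(G,s)=\max_z\delta(s,z).$$

A node freezes at most one time unit after any neighbor, so $\tau\le D$. We also need the linear analogue

$$\kappa=\min\{t\ge0:\text{all entries of } e^{tA}\text{ are at least }1\}.$$

**Lemma 4.1.**

(a) $e^{-\lambda t}(e^{tA})_{vz}\le u^z_v(t)\le(e^{tA})_{vz}$.

(b) $1/n\le(\ln n)/\lambda\le\kappa\le2\tau$.

(c) $D/(e\lambda)\le\kappa\le4D\ln(e\lambda)/\lambda$.

The proof is in Appendix A.

### 4.2 No AMP is faster than the diffusion

Let $T_{vz}$ be the first time at which a flood started at $v$ reaches $z$.

**Lemma 4.2.** For all $v,z$ and $t\ge0$,
$$\tfrac12u^z_v(t/16)\le\Pr[T_{vz}\le t]\le u^z_v(t).$$
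Moreover, $\mathbb ET_{vz}\le32\,\delta(v,z)$.

*Proof.* Put $q_v(t)=\Pr[T_{vz}\le t]$, which is $0$ for $t<0$, and $p_w(t)=\int_{t-1}^tq_w$. For $v\neq z$, the copies of the first broadcast start independent floods, so

$$1-q_v(t)=\prod_{w\sim v}(1-p_w(t)).$$

The union bound gives $q\le\Gamma q$, and (2) gives the upper bound.

For the lower bound, let $g_v=-\ln(1-q_v)\in[0,\infty]$. This function is nondecreasing, and $g_v\ge\sum_{w\sim v}p_w$ for $v\ne z$. Since $G$ is connected and $n\ge3$, there are two distinct closed walks of length $4$ at $v$. Both finish by time $4$ and start independent floods. Hence $g_v(t-4)\le g_v(t)/2$, and

$$\sum_{w\sim v}\int_0^tq_w=\sum_{j\ge0}\sum_{w\sim v}p_w(t-j)\le\sum_{j\ge0}g_v(t-j)\le8g_v(t).$$

Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we get $2q_v(t)\ge\min\{1,\frac18\sum_{w\sim v}\int_0^tq_w\}$. Thus $y(t)=2q(16t)$ satisfies $y\ge\Gamma y$, and (2) gives the lower bound.

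Finally, condition on the flood up to time $t$, and replace each weight in the tree of walks by the part that has not yet elapsed. The new weights are independent and stochastically at most uniform. Therefore
$$\Pr[T_{vz}>t+r]\le\Pr[T_{vz}>t]\,\Pr[T_{vz}>r].$$
Since $\Pr[T_{vz}>16\,\delta(v,z)]\le\frac12$, the bound on the expectation follows. ∎

**Theorem 4.3.** For every AMP and every $(G,s)$, all nodes are awake at time $t$ with probability at most $t/\tau$. In particular, waking all nodes takes expected time at least $\tau/2$. Furthermore, $G$ has a connected extension $G'$ by one node such that the distributions of the state of $s$ at time $t$ in $G$ and $G'$ have total variation distance at most $t/\tau$.

*Proof.* Choose $z$ with $\delta(s,z)=\tau$. On $[0,\tau]$, the function $u^z_s$ is the integral of a nondecreasing function. It is therefore convex, and it rises from $0$ to $1$, so $u^z_s(t)\le t/\tau$. By Lemma 4.2, $z$ is awake at time $t$ with probability at most $t/\tau$. Integrating gives the bound on the expectation.

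Obtain $G'$ by attaching a leaf to $z$. With the same delays, the runs on $G$ and $G'$ agree until $z$ wakes. ∎

### 4.3 The flood quickly fills every edge

Lemma 4.2 concerns a single target. We need much more, and cannot afford to lose a factor $\log n$ in a union bound. We first let the messages multiply at a hub and then spread them.

The *load* of an edge is the number of copies in flight on it, in either direction. In the flood, a delivery from $x$ to $y$ leaves the load of $\{x,y\}$ unchanged, because $y$ answers. It raises the load of every other edge at $y$ by one. So loads never decrease.

**Lemma 4.4.** Let $h$ be a hub. In the flood, the expected time until every edge has load at least $K=n^{10}$ is $O(\delta(s,h)+\kappa)$.

*Proof. Growth.* Let $\Phi$ be the sum of $\varphi_v$ over all copies in flight, where $v$ is the receiver of the copy. At least $\Phi$ copies are in flight. A delivery to $v$ changes $\Phi$ by
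$$-\varphi_v+\sum_{w\sim v}\varphi_w=(\lambda-1)\varphi_v>0.$$
Once $h$ has broadcast, $\Phi\ge\lambda$. By Lemma 4.2, this takes expected time at most $32\,\delta(s,h)$.

From then on, consider steps of length $1/\lambda$. Let $v_1,v_2,\dots$ be the receivers of the copies in flight when a step begins. The increase of $\Phi$ during the step stochastically dominates $Y=(\lambda-1)\sum_i\varphi_{v_i}\xi_i$, where the $\xi_i$ are independent Bernoulli variables with mean $1/\lambda$. We have

$$\mathbb EY=(1-1/\lambda)\Phi\ge\max\{\Phi/4,\ \lambda-1\},\qquad \operatorname{Var}Y\le(\lambda-1)\,\mathbb EY\le(\mathbb EY)^2.$$

By Paley–Zygmund, each step multiplies $\Phi$ by at least $9/8$ with conditional probability at least $1/8$. For any $Q\ge2$, it thus takes further expected time $O((\ln Q)/\lambda)$ until at least $Q$ copies are in flight.

*Spreading.* Fix an edge $f$. It shares an endpoint $y$ with some other edge $\{x,y\}$, and each delivery from $x$ to $y$ raises the load of $f$. Consider any copy in flight, with receiver $v$.

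1. The copy arrives within time $1/n$ with probability at least $1/n$.
2. The flood it starts reaches $x$ within time $16\kappa$ with probability at least $\frac12u^x_v(\kappa)\ge\frac12e^{-\lambda\kappa}$, by Lemmas 4.2 and 4.1(a).
3. The resulting broadcast of $x$ reaches $y$ within time $1/n$ with probability $1/n$.

So within time $16\kappa+2/n\le18\kappa$, the copy raises the load of $f$ with probability at least $p=e^{-\lambda\kappa}/(2n^2)$. Different copies have disjoint subtrees, so they succeed independently and through different deliveries.

Take $Q=\lceil2K/p\rceil$. By Chebyshev's inequality, fewer than $K$ of $Q$ copies succeed with probability at most $2/K$. Hence all edges have load at least $K$ after time $18\kappa$ with probability at least $1-n^2/K\ge\frac12$. If this fails, at least $Q$ copies are still in flight and we repeat the argument. Spreading thus takes expected time at most $36\kappa$.

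Finally, $\ln Q=O(\ln n+\lambda\kappa)=O(\lambda\kappa)$ by Lemma 4.1(b), so the growth steps also take expected time $O(\kappa)$. ∎

Once all loads are at least $K$, cut time into *windows* of length $4\varepsilon$, where $\varepsilon=n^{-2}$. A window is *good* if the following hold for the copies that are both sent and received within it.

- **(G1)** Every node receives a copy from every neighbor.
- **(G2)** For every node $x$ and all distinct neighbors $v,w$ of $x$, some two broadcasts of $x$ reach $v$ and $w$ in opposite orders.

**Lemma 4.5.** Given the past, each window is good with probability at least $\frac12$.

*Proof.* Fix $x$ and an ordered pair $(v,w)$ of its neighbors, possibly equal. We ask for a broadcast of $x$ in the first half of the window that reaches $v$ in the third quarter and, if $w\ne v$, reaches $w$ in the fourth quarter.

Each copy in flight on $\{x,v\}$ causes a broadcast of $x$ in the first half with probability at least $\varepsilon^2$, through one or two deliveries along this edge. That broadcast arrives as required with probability at least $\varepsilon^2$. The copies succeed independently. So some triple $(x,v,w)$ fails with probability at most $n^3e^{-K\varepsilon^4}=n^3e^{-n^2}<\frac12$.

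If no triple fails, (G1) holds. The broadcasts for $(x,v,w)$ and $(x,w,v)$ give (G2). ∎

### 4.4 One AMP is optimal on every graph

Our AMP runs the flood and uses the messages to compare arrival orders. Every broadcast contains the sender's whole state, including a *serial number* that counts its broadcasts. *Names* are finite sequences of integers. On the initial message, $s$ takes the empty sequence as its name and broadcasts. On every other message, a node of degree $d$ applies the rules of Table 1 from top to bottom and then broadcasts. Two lists are *incomparable* if neither is a prefix of the other.

| Condition | Action |
|---|---|
| The sender has a name $\alpha$. | Append the serial number to the own log $L(\alpha)$, which is initially empty. |
| The node has no name, and the sender has name $\alpha$ and table $(\ell_1,\ell_2,\dots)$. | Take the name $(\alpha,i)$, where $\ell_i$ is a prefix of the own log $L(\alpha)$. |
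| The node has a name $\beta$ and no table. | Store the sender's log $L(\beta)$. If $d$ stored lists are pairwise incomparable, fix $d$ such lists as its *table*. |
| The node has a name and has seen $d$ different sender names. | Create its *record*, consisting of its name and these $d$ names. |
| Always. | Copy the sender's records and flags. |
| The node has not output, holds its own record, and holds the record of every name that its records mention. | Output the graph of the records, with names replaced by lexicographic ranks, and its own rank. Create a *flag* with its name. |
| The node has output and holds the flags of all nodes. | Make this broadcast the last one. |

*Table 1: The update function. It does not depend on the graph or its size.*

**Lemma 4.6.** For every order of deliveries, the naming rule is well defined, names are unique, and all outputs are correct.

*Proof.* We use induction over the deliveries. Suppose that names are unique so far, and let $x$ have name $\alpha$, degree $d$ and a table. Logs only grow, so two lists sent by the same neighbor are comparable. The $d$ lists of the table therefore come from the $d$ neighbors, one from each.

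A neighbor's current log $L(\alpha)$ has that neighbor's table entry as a prefix. It has no other entry as a prefix, because two prefixes of one list are comparable. So $i$ is well defined and differs between neighbors. Only $x$ issues names of the form $(\alpha,i)$, so names stay unique.

It follows that each record lists exactly the neighbors of its node. A node that outputs holds the records of a nonempty set of nodes that is closed under taking neighbors. Since $G$ is connected, these are all nodes. ∎

**Theorem 4.7.** There is an absolute constant $C$ such that the following holds for every connected $G$ with $n\ge3$, every starting node $s$ and every hub $h$. The AMP of Table 1 stops almost surely. The nodes output distinct identifiers $1,\dots,n$, together with $G$ labeled by these identifiers. The expected time of the last output is at most

$$C\,(\delta(s,h)+\kappa)\le3C\,\tau(G,s).$$

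This is at most $6C$ times the expected time that any AMP started at $s$ needs to wake all nodes of $G$.

*Proof.* No node stops before every node has output. Until then, the run has the same deliveries as the flood. By Lemma 4.4, the windows begin after expected time $O(\delta(s,h)+\kappa)$.

Suppose that $x$ has name $\alpha$ when a good window begins. By (G2), the logs $L(\alpha)$ of its neighbors are pairwise incomparable when this window ends, and they remain so. By (G1), $x$ has a table after the next good window, and all its neighbors have names after a third.

So all nodes have names after $3(n-1)$ good windows. One more creates all records, and $n-1$ more bring all records to all nodes. By Lemma 4.5, these at most $4n$ good windows take expected time at most $8n\cdot4\varepsilon=32/n\le32\kappa$. This proves the first bound. Lemma 4.1(b) and Theorem 4.3 give the two comparisons.

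As long as no node stops, good windows keep spreading the flags. So almost surely some node stops. Its last broadcast carries all flags and makes its neighbors stop, and so on through the graph. ∎

**Corollary 4.8.** The optimal expected times for waking all nodes, for creating identifiers, and for learning $G$ at all nodes are each $\Theta(\tau)=\Theta(\delta(s,h)+\kappa)$. If $s$ is a hub, they are $\Theta(\kappa)$.

*Proof.* A node must be awake to output. Combine Theorems 4.3 and 4.7. ∎

Table 2 lists examples. They follow from Lemma 4.1 and $\tau\le D$, except for the $m$-dimensional hypercube. There the entries of $e^{tA}$ are $(\sinh t)^j(\cosh t)^{m-j}$, so $\kappa=\ln(1+\sqrt2)$, as in [11, 12].

| Graph | Start | Optimal expected time |
|---|---|---|
| Star with $k$ leaves | center | $\Theta(\log k/\sqrt k)$ |
| Clique | any | $\Theta(\log n/n)$ |
| Bounded diameter | hub | $\Theta(\log n/\lambda)$ |
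| Hypercube | any | $\Theta(1)$ |
| Bounded degree | any | $\Theta(D)$ |

*Table 2: Time to create identifiers and learn the graph. The star protocol in [1] is presented with extra edges between the leaves. The second row covers that version.*

The term $\delta(s,h)$ cannot be dropped. For a star started at a leaf, $\kappa\to0$ but $\delta(s,h)=1$.

## 5 Time versus Messages

### 5.1 The tradeoff on stars

Consider the star with $k$ leaves, started at its center. An AMP is *safe* if almost surely no two nodes output the same identifier. It has *budget* $B$ if no node ever broadcasts more than $B$ times. We allow $B=\infty$, and the AMP may depend on $k$ and $B$. Let $T$ be the time at which all nodes have output. "With high probability" means with probability tending to one as $k\to\infty$.

**Theorem 5.1.**

(a) If $B!<k$, every safe AMP with budget $B$ has $T=\infty$ almost surely.

(b) Every safe AMP with budget $B$ has, with high probability,
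$$T\ge\max\left\{\frac{\ln k-\ln\ln k}{\sqrt k},\ \min\Big\{1,\sqrt{\frac{\ln k}{2B}}\Big\}\right\}.$$

(c) If $B\ge4\ln k/\ln\ln k$, some safe AMP with budget $B$ has, with high probability,
$$T\le(1+o(1))\frac{\ln k}{\sqrt k}+O\left(\min\Big\{1,\sqrt{\frac{\ln k}{B}}\Big\}\right).$$

The proof is in Appendix B. Constant time is thus possible with a budget of the smallest feasible order. Budget $k$ achieves the optimum $(1+o(1))\ln k/\sqrt k$.

### 5.2 Optimal time can need exponentially many messages

By (1), Lemma 4.1(b) and Markov's inequality, with probability at least $0.9$ the AMP of Table 1 makes at most $e^{O(\lambda\tau)}$ deliveries before its last output. This is polynomial in $n$ for the first four rows of Table 2. The next example shows that the order of the exponent cannot be improved in general.

**Theorem 5.2.** Let $G$ be a clique on $k\ge4$ nodes with a path of $k$ edges attached at a clique node $s$, so that $n=2k$ and $D=k+1$. Then $\tau(G,s)=O(\log n)$. If an AMP wakes all nodes by time $t\le k/2$ with probability at least $\frac12$, then $s$ makes at least $\frac12\big(k/(2et)\big)^k$ broadcasts in expectation.

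*Proof.* We have $k-1\le\lambda\le k$. Every node $v$ outside the clique has $\lambda\varphi_v\le2$, so it is not a hub. The sum of $\varphi$ over the closed neighborhood of any node $v$ is $(\lambda+1)\varphi_v$, and among the clique nodes this is largest at $s$. So $s$ is a hub. Corollary 4.8 and Lemma 4.1(c) give $\tau=O(\log n)$.

The walk that wakes the end of the path has a last visit to $s$. After that visit it takes at least $k$ steps, all inside the path. There are at most $2^j$ such continuations of length $j$. When $s$ broadcasts, the weights below this broadcast are independent of the past. So some continuation has weight at most $t$ with conditional probability at most
$$\sum_{j\ge k}\frac{(2t)^j}{j!}\le\Big(\frac{2t}k\Big)^k\sum_{j\ge k}\frac{k^j}{j!}\le\Big(\frac{2et}k\Big)^k.$$
Summing over the broadcasts of $s$ proves the claim. ∎

On this graph, expected time $O(\log n)$ therefore costs $n^{\Omega(n)}$ messages, and polynomially many messages force time $\Omega(n)$.

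## 6 Conclusion and Impact Statement

With uniform random delays, creating identifiers and learning a connected graph take only a constant factor more time than waking its nodes. One update function achieves this on all connected graphs, and a clipped diffusion gives the time. On stars we also obtained the leading constant and the dependence on the message budget.

**Impact Statement.** These results concern elapsed time in the AMP model. Times below the diameter rely on delays that can be arbitrarily short and on instantaneous updates, so they do not imply a faster sequential implementation. Our upper bounds use states and messages of growing size, and we make no claim that training finds these update functions. The lower bounds apply to every AMP architecture, whatever its size. The optimal time on general graphs under a message budget remains open.

## A Proof for Lemma 4.1

(a) The functions $y_v(r)=(e^{rA})_{vz}$ satisfy $y_z\ge1$ and $y_v(r)=\sum_{w\sim v}\int_0^ry_w$ for $v\ne z$. Thus $y\ge\Gamma y$. On a fixed interval $[0,t]$, the functions $\tilde y=e^{-\lambda t}y$ are at most $1$ and satisfy the same integral equations, so $\tilde y\le\Gamma\tilde y$. Both bounds follow from (2).

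(b) We have $n^2\le\mathbf 1^\top e^{\kappa A}\mathbf 1\le ne^{\lambda\kappa}$, so $\kappa\ge(\ln n)/\lambda\ge1/n$. By (a), $(e^{\tau A})_{sz}\ge1$ for all $z$. By symmetry of $A$, we get $(e^{2\tau A})_{vw}\ge(e^{\tau A})_{vs}(e^{\tau A})_{sw}\ge1$.

(c) If $v,w$ have distance $D$ and $\lambda t<D/e$, then
$$(e^{tA})_{vw}\le\sum_{j\ge D}\frac{(\lambda t)^j}{j!}\le\Big(\frac{e\lambda t}D\Big)^D<1.$$
This gives the lower bound.

For the upper bound, let $h$ be a hub and $r=D/\lambda$. A node $v$ at distance $j\le D$ from $h$ has $(e^{rA})_{vh}\ge r^j/j!\ge\lambda^{-D}$. The spectral decomposition gives $(e^{tA})_{hh}\ge e^{\lambda t}/\|\varphi\|_2^2\ge e^{\lambda t}/n$. Hence every entry of $e^{(2r+t)A}$ is at least $\lambda^{-2D}e^{\lambda t}/n$, and
$$\kappa\le\frac{2D\ln(e\lambda)+\ln n}\lambda.$$
Finally, $n\le(\Delta+1)^D\le(\lambda^2+1)^D\le(e\lambda)^{2D}$. ∎

## B Proof for Theorem 5.1

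We sample the delays in advance. Let $X_{jv}$ be the delay of the center's $j$-th broadcast to leaf $v$, and let $Y_{jv}$ be the delay of the answer of $v$, if there is one.

**Part (a).** Every leaf receives a permutation of the center's at most $B$ broadcasts. If $B!<k$, two leaves receive the same sequence. They output the same identifier or none at all.

**Part (b).** We first show that, almost surely, a leaf $v$ outputs only after the center has heard from every other leaf. Otherwise, some feasible finite sequence of deliveries ends with the output of $v$ and contains no delivery from some leaf $w\ne v$. Delete all deliveries to $w$ from this sequence, which affects no other node. Then append deliveries to $w$ of the broadcasts that $v$ received, in the same order. Now $w$ outputs the identifier of $v$.

The new sequence begins the run with positive probability. It suffices that its deliveries fall into successive small subintervals of $(0,\frac12)$ and that all other copies sent during it have delay above $\frac12$. This contradicts safety.

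So by time $T$ the center has heard from every leaf. There are $k^{j-1}$ walks of length $2j$ from the center whose last step comes from a given leaf. Therefore
$$\Pr[T\le t]\le\sum_{j\ge1}k^{j-1}\frac{t^{2j}}{(2j)!}\le\frac{e^{t\sqrt k}}k.$$
For $t=(\ln k-\ln\ln k)/\sqrt k$, the right side is $1/\ln k$.

Now let $B$ be finite and $t=\min\{1,\sqrt{\ln k/(2B)}\}$. The center hears from $v$ by time $t$ only if $X_{jv}+Y_{jv}\le t$ for some $j\le B$. This condition fails with probability $(1-t^2/2)^B\ge e^{-Bt^2}\ge k^{-1/2}$, independently for each leaf. Hence $\Pr[T\le t]\le e^{-\sqrt k}$.

**Part (c).** We may assume $B\le k$, because $\sqrt{\ln k/k}=o(\ln k/\sqrt k)$. We choose a parameter $b<B$ below.

The center outputs $0$. It answers the first $b$ messages it receives, including the initial one, with *probes* numbered $1,\dots,b$. A leaf answers each probe with the list of probe numbers it has received, in order of arrival. Once the probes are sent and the center holds $k$ pairwise incomparable lists, it fixes them as its table. It answers the current and later messages with the table until its budget is spent. A leaf that receives the table outputs the index of the entry that is a prefix of its list. This AMP is safe by the argument of Lemma 4.6.

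*The probes are sent quickly.* Let $t_0$ be the time of the last probe. Up to $t_0$, the run is the flood. Let $L=2\ell$ be the smallest even integer with $L\ge\ln k+\ln\ln k$, and let $t=L/\sqrt k$, which is at most $1$ for large $k$. Let $Z$ count the walks of length $L$ from the center with weight at most $t$. They all end at the center, and for large $k$,
$$\mathbb EZ=\frac{k^\ell t^L}{L!}=\frac{L^L}{L!}\ge\frac{e^L}{e\sqrt L}\ge2k.$$

For $0\le j\le\ell$, at most $k^{\ell+j}$ ordered pairs of walks have a longest common prefix of length $L-2j$. Integrating over the weight of this prefix shows that both walks have weight at most $t$ with probability $\binom{4j}{2j}t^{L+2j}/(L+2j)!$. Thus
$$\mathbb EZ^2\le\sum_{j=0}^\ell a_j,\qquad a_j=\binom{4j}{2j}\frac{L^{L+2j}}{(L+2j)!}.$$
Here $a_\ell=(\mathbb EZ)^2$. Since $\binom{4j}{2j}\ge6\binom{4j-4}{2j-2}$ and $L+2j\le2L$, we have $a_{j-1}\le\frac23a_j$. So $\mathbb EZ^2\le3(\mathbb EZ)^2$, and Paley–Zygmund gives $\Pr[Z\ge k]\ge\frac1{12}$.

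The number of answers to the first broadcast that arrive by time $\sqrt{\ln k/k}$ is binomial with mean $\frac12\ln k$. Each answer starts an independent flood, and with high probability one of these floods has $Z\ge k$. Therefore, with high probability,
$$t_0\le\frac{L+\sqrt{\ln k}}{\sqrt k}=(1+o(1))\frac{\ln k}{\sqrt k}\le\eta:=k^{-1/3}.$$
On this event, leaf $v$ has received probe $j$ by time $t_0$ only if $X_{jv}\le\eta$.

*Large budgets.* Suppose $\lfloor B/2\rfloor\ge1000\ln k$. Put $b=\lfloor B/2\rfloor$ and $r=\sqrt{10\ln k/b}\le\frac1{10}$. The probability that some leaf $v$ has $X_{jv}\le\eta$ for at least $b/4$ probes is at most $k2^b\eta^{b/4}=o(1)$. So we may condition on a run up to $t_0\le\eta$ in which, for any two leaves, at least $b/2$ probes are still in flight to both.

Let $I_1,\dots,I_5$ be consecutive intervals of length $r$ starting at $t_0$. A probe in flight arrives in any given one of them with probability at least $r$. An answer sent in one interval arrives in the next with probability $r$. For distinct leaves $v,w$, each of the following events therefore fails with probability at most $(1-r^2)^{b/2}\le k^{-5}$.

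1. Some probe reaches $v$ in $I_1$ and $w$ in $I_2$.
2. Some probe reaches $v$ in $I_3$, and the answer arrives in $I_4$.
3. Some probe reaches $v$ in $I_4$, and the answer arrives in $I_5$.

With high probability, they hold for all ordered pairs. By event 1, the lists are pairwise incomparable after $I_2$. By event 2, the center has its table after $I_4$. By event 3, it receives at least $k\ge B$ messages in $I_5$, so it has made all its $B-b\ge b$ table broadcasts by time $t_0+5r$.

With probability at least $1-ke^{-br}=1-o(1)$, every leaf receives one of these broadcasts with delay at most $r$. Hence $T\le t_0+6r$, as required.

*Small budgets.* Otherwise $B=O(\ln k)$, and it suffices to show $T=O(1)$. Put $b=\lceil3\ln k/\ln\ln k\rceil$, which is less than $B$ for large $k$. The probability that some leaf $v$ has $X_{jv}\le\eta$ for four probes is at most $kb^4\eta^4=o(1)$. So we may condition on a run up to $t_0\le\eta$ in which at least $b-3$ probes are in flight to each leaf.

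Their remaining delays are independent and have density at most $2$ on $[0,1]$. A leaf thus ends with any given list with probability at most $2^b/(b-3)!=k^{-3+o(1)}$, independently of the other leaves. By a union bound over pairs, the $k$ complete lists are distinct with high probability. They have equal length, so they are pairwise incomparable. They reach the center by time $t_0+2$, and the table reaches all leaves by time $t_0+3$. ∎
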